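# A Short Proof of Ljung's Convergence Theorem for Recursive Stochastic Algorithms, with Three Amendments to Its Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ljung's theorem concerns recursive algorithms whose observations come from a linear system controlled by the estimates. It gives convergence to an asymptotically stable point of an associated differential equation, provided the estimates return infinitely often, with bounded observations, to a compact part of its domain of attraction.

We give a short proof for all three of Ljung's sets of assumptions. It rests on one comparison inequality, a law of large numbers for independent variables, and Gronwall's inequality. Three of the assumptions printed in 1975 are amended to the form in which the original proof uses them. Examples show that the theorem is false if any of these amendments is omitted. Several other assumptions are dropped.

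## 1. INTRODUCTION

Let estimates $x(t)$ be computed from observations $\varphi(t)$ by

$$x(t)=x(t-1)+\gamma(t)\,Q\big(t,x(t-1),\varphi(t)\big).\tag{1.1}$$

If the estimate is frozen at a value $a$, the correction $Q$ has a long-run mean $f(a)$. Theorem 1 of Ljung (1975), see also Ljung (1977), deduces convergence of (1.1) from stability of the ordinary differential equation (ODE)

$$\frac{d}{d\tau}x^D(\tau)=f\big(x^D(\tau)\big).\tag{1.2}$$

The difficulty lies in the generality. The observations depend on all earlier estimates, and the noise may be non-stationary and unbounded. The gains need not be square summable, and the estimates are not assumed bounded.

Later treatments divide the problem in two. Kushner and Clark (1978) give a compactness argument for bounded estimates, under a condition on the noise along the actual path. Métivier and Priouret (1984) and Benveniste, Métivier and Priouret (1990) control that noise by solving a Poisson equation for a family of time-homogeneous Markov kernels. Karmakar and Bhatnagar (2016) follow this route without assuming bounded estimates, mainly for bounded noise and with square summable gains.

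Closest to the present argument are Kushner and Yin (2003, Ch. 6) and Liu, Chen and Zhang (2025), who average frozen corrections and their Lipschitz constants. In the latter paper the noise does not depend on the estimates.

Here we measure the input by a *discounted running maximum*. This gives one sequence $M(t)$, not involving the estimates, that bounds every error made by freezing them. Because a maximum is used, $M(t)$ is dominated by a geometric sum of independent variables. The only limit theorem needed is therefore one for independent variables, and convergence follows by a single induction. I have not seen this use of the maximum elsewhere. The standard ingredients are credited in Section 5.

Section 2 gives the assumptions and Section 3 the results. Section 4 shows why the printed assumptions must be amended. The proofs are in the appendices.

## 2. THE ALGORITHM

The gains $\gamma(t)$ in (1.1) are positive numbers, and the observations satisfy

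$$\varphi(t)=A\big(x(t-1)\big)\varphi(t-1)+B\big(x(t-1)\big)e(t).\tag{2.1}$$

All vectors are finite dimensional. Let $D_R$ be an open connected set on which $A(x)$ has spectral radius less than one. For $a\in D_R$, $0<\lambda<1$ and $c>0$, define

$$\begin{aligned}
\bar\varphi(t,a)&=A(a)\bar\varphi(t-1,a)+B(a)e(t),&&\bar\varphi(0,a)=0,\\
q(t,a)&=Q\big(t,a,\bar\varphi(t,a)\big),\\
v(t)&=\lambda v(t-1)+c|e(t)|,&&v(0)=0.
\end{aligned}$$

### Assumptions on the algorithm

Throughout, $A$ and $B$ are Lipschitz continuous, and $\tau_t=\gamma(1)+\dots+\gamma(t)\to\infty$. Write $\mathcal B(a,\rho)$ for an open ball. Two of the three sets of assumptions use the following condition.

**(L)** For each $a\in D_R$ there are $\rho(a)>0$ and a finite function $K_1(a,\psi,v)\ge0$ such that

$$|Q(t,x,\varphi)-Q(t,x',\varphi')|\le K_1(a,\psi,v)\big(|x-x'|+|\varphi-\varphi'|\big)$$

for all $t$, all $x,x'\in\mathcal B(a,\rho(a))$ and all $\varphi,\varphi'\in\mathcal B(\psi,v)$.

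Put $\kappa(t,a)=K_1(a,\bar\varphi(t,a),v(t))$. The conditions below are required for every $a\in D_R$ and every $\lambda,c$.

**Assumptions I.**

- The $e(t)$ are independent and bounded by a constant.
- $Q$ is continuously differentiable in $(x,\varphi)$ for $x\in D_R$. Its derivatives are bounded in $t$, locally uniformly in $(x,\varphi)$.
- $Eq(t,a)\to f(a)$.
- $\gamma$ is non-increasing, and $\sum\gamma(t)^p<\infty$ for some $p$.

**Assumptions II.**

- The $e(t)$ are independent, and (L) holds.
- Each absolute moment of $e(t)$, $q(t,a)$ and $\kappa(t,a)$ is bounded in $t$.
- The last two conditions of I hold.

**Assumptions III.** Here $e(\cdot)$ is a fixed sequence, (L) holds, and $\gamma(t)\to0$. Starting from zero, define

$$\begin{aligned}
z(t)&=z(t-1)+\gamma(t)\big[q(t,a)-z(t-1)\big],\\
k_v(t)&=k_v(t-1)+\gamma(t)\big[\kappa(t,a)v(t)-k_v(t-1)\big].
\end{aligned}\tag{2.2}$$

It is required that $z(t)\to f(a)$, that $k_v$ is bounded, and that $k_v(t)-k_v(t-1)\to0$.

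*Assumptions I imply II.* Take $\mathcal B(a,\rho(a))$ with compact closure in $D_R$. Let $K_1(a,\psi,v)$ be the supremum of the norm of the derivative over all $t$, all $x$ in this ball and all $|\varphi|\le|\psi|+v$. Then $\bar\varphi$, $v$, $\kappa$ and $q(t,a)-Q(t,a,0)$ are bounded by constants. Since $Eq(t,a)$ converges, $q(t,a)$ is bounded too. We therefore need treat only II and III.

### Relation to the printed assumptions

Three amendments have been made. Each is used in the proof in Ljung (1975), to which the equation numbers in this list refer.

- **(a)** In I, the bound on the derivatives is locally uniform, whereas I.3 states it pointwise. The original proof takes $K_1$ to be bounded in this case.
- **(b)** The constants in $v$ are free, whereas the report fixes $\lambda=\lambda(a)$ and $c=|B(a)|$. Its proof enlarges both; see (A.4), (A.14) and (A.23). Under II the change costs nothing if $K_1$ grows at most polynomially in $(\psi,v)$.
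- **(c)** In III, the increments of $k_v$ tend to zero. Equivalently, $\gamma\kappa v\to0$, which the original proof needs at (B.8).

As I recall it, Ljung (1977) already contains (b) and asks that $k_v$ converge, which implies (c). I claim no credit for the amendments.

In the other direction, we have dropped the condition on $1/\gamma(t)-1/\gamma(t-1)$, the Lipschitz continuity of $K_1$, the moment conditions on its Lipschitz constant $K_2$, and the boundedness of the average $k$ in III.4.

## 3. MAIN THEOREM

### 3.1. Comparison with a frozen estimate

Fix a compact set $D\subset D_R$ and a number $R\ge1$. Let $\ell(r)$ be the least common Lipschitz constant of the maps $Q(t,\cdot,\cdot)$ on $D\times\{|\varphi|\le r\}$. It is non-decreasing in $r$, and finite by (A.1) below.

Given $\delta>0$, call an interval of integers $[n_0,t]$ *admissible* if $|\varphi(n_0)|\le R$ and the points $x(n_0),\dots,x(t)$ lie in $D$, with consecutive points at most $\delta$ apart.

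**Lemma 1.** *Assume I, II or III. There are $\delta>0$, $0<\theta<1$ and $b\ge1$, depending only on $A$, $B$ and $D$, with the following property. Put*

$$u(0)=R,\qquad u(t)=\max\{\theta u(t-1),\,R+|e(t)|\},\qquad M(t)=b\,u(t)\,\ell\big(b\,u(t)\big).$$

*Let $x(\cdot)$ be any sequence, not necessarily generated by (1.1), and let $\varphi$ satisfy (2.1) after time $n_0$. If $[n_0,t-1]$ is admissible, then for $a\in D$ and $n_0\le n<t$,*

$$\big|Q(t,x(t-1),\varphi(t))-q(t,a)\big|\le M(t)\Big(\theta^{t-n}+\max_{n\le s<t}|x(s)-a|\Big).\tag{3.1}$$

The proof is in Appendix A.

A *$T$-window* is an interval of integers $(n,m]$ with $\tau_m-\tau_n\le T$. Call a sequence $\xi$ *negligible* if, for every $T$,

$$\max_{m\ge n:\ \tau_m-\tau_n\le T}\Big|\sum_{n<t\le m}\gamma(t)\xi(t)\Big|\to0\qquad(n\to\infty).$$

Sequences tending to zero are negligible, and so are finite sums of negligible sequences. Under III, the words "with probability one" (w.p.1) are to be omitted in what follows.

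**Lemma 2.** *Assume I, II or III. Then $f$ is Lipschitz continuous on $D$, and for each $a\in D$, w.p.1,*

$$\gamma(t)M(t)\to0,\tag{3.2}$$

$$S(T):=\sup_{T\text{-windows}}\ \sum_{n<t\le m}\gamma(t)M(t)<\infty\quad\text{for every }T,\tag{3.3}$$

$$q(\cdot,a)-f(a)\ \text{ is negligible.}\tag{3.4}$$

The proof is in Appendix B.

### 3.2. Convergence

By Lemma 2, the ODE (1.2) has unique solutions in $D_R$, depending continuously on the initial value. Let $D_C\subset D_R$ be a non-empty compact invariant set. Its *domain of attraction* $D_A$ consists of the points whose solutions stay in $D_R$ and tend to $D_C$. The set $D_C$ is *asymptotically stable* if it is Lyapunov stable and $D_A$ is a neighbourhood of it.

**Theorem 1.** *Consider (1.1), (2.1) under Assumptions I, II or III as stated in Section 2. Let $D_1\subset D_R$ be compact, and suppose that*

*(i) w.p.1 there is a finite $C(\omega)$ such that $x(t)\in D_1$ and $|\varphi(t)|<C(\omega)$ for infinitely many $t$;*

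*(ii) $D_C$ is a compact, asymptotically stable invariant set of (1.2), with $D_A\supset D_1$.*

*Then $\operatorname{dist}(x(t),D_C)\to0$ w.p.1. In particular, if $D_C=\{x^*\}$, then $x(t)\to x^*$ w.p.1.*

The proof is in Appendix C.

The case $D_C=\{x^*\}$ is Ljung's Theorem 1, without his requirement that solutions starting in $D_1$ remain there. The general case is his Corollary 1 for compact, asymptotically stable sets. Other invariant sets, and his Theorems 2–8, are not treated here.

## 4. SOME COUNTEREXAMPLES

These examples are not used in the proof. They show that none of (a)–(c) can be omitted, though not that the amendments are the weakest possible. In each, the variables are scalar, $\gamma(t)=1/t$ and $f(x)=-x$. The conditions dropped in Section 2 hold as well.

**Example 1: I without (a).** Let $A=B=e=0$ and $D_R=\mathbb R$. Put $Q=-x+g_t(x)$, where the $g_t$ are smooth, have pairwise disjoint compact supports, and satisfy

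$$g_t(1+2^{1-t})=1+2^{1-t}-t2^{-t}.$$

Each $x$ lies in at most one support. Hence the derivatives are pointwise bounded in $t$, and $f(x)=-x$. But $x(0)=2$ gives $x(t)=1+2^{-t}$, which stays in $D_1=[0,2]$ and tends to $1$.

**Example 2: II and III without (b).** Let $A=0$, $B(x)=x-1$, $D_R=\mathbb R$ and $\epsilon_t=(\log t)^{-1/2}$. Up to a large time $t_0$, let $e=Q=0$ and $x=1+2\epsilon_{t_0}$. After $t_0$, let the $e(t)$ be independent, equal to $\log t$ with probability $t^{-1/2}$ and to zero otherwise.

Choose smooth functions $0\le\chi_t(x,\varphi)\le1$ such that

- $\chi_t=1$ on $\{\epsilon_t\le x-1\le3\epsilon_t,\ 1\le\epsilon_t\varphi\le3\}$;
- $\chi_t=0$ outside $\{|x-1|\le4\epsilon_t,\ \tfrac12\le\epsilon_t\varphi\le4\}$.

For $t>t_0$ define $Q$ by

$$x+Q(t,x,\varphi)/t=(1-\chi_t)(1-1/t)x+\chi_t(1+2\epsilon_t).$$

Near $a\ne1$ only finitely many $\chi_t$ are non-zero, so $K_1(a,\cdot,\cdot)$ can be taken constant. Only finitely many are non-zero on any bounded set of $\varphi$, so $K_1(1,\cdot,\cdot)$ can be taken finite and locally Lipschitz. Since $B(1)=0$, the printed moment and averaging conditions evaluate it only at $\psi=v=0$. Also $q(t,a)=-a$ for large $t$. Thus the printed II holds.

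The printed III holds w.p.1, even with $k_v\to0$. Indeed $\sum Ee(t)/t<\infty$, so the arithmetic means of $e$ tend to zero by Kronecker's lemma. Condition (i) holds because $x(t)\in[0,2]$ always and $\varphi(t)=0$ infinitely often w.p.1.

With probability at least $1-\sum_{s\ge t_0}\exp(-s^{1/4}/2)>0$, every interval $(s,s+s^{3/4}]$ with $s\ge t_0$ contains a non-zero input. On this event, suppose $x(s)=1+2\epsilon_s$, and let $t$ be the time of the next non-zero input. Before $t$ the estimate falls by at most $2s^{-1/4}$, so $\epsilon_t\le x(t-1)-1\le3\epsilon_t$. Then $\chi_t=1$ and $x(t)=1+2\epsilon_t$. Hence $x(t)\to1$ with positive probability.

**Example 3: III without (c).** Let $D_R=(-1,1)$. Let $B$ be Lipschitz, equal to $1$ on $D_R$ and to $0$ for $|x|\ge2$, and let $A=B/2$. Put $e(t)=t$ for $t=4,8,16,\dots$ and $e(t)=0$ otherwise. The frozen observation $\bar\varphi(t)$ is the same for all $a\in D_R$. Define

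$$Q=-x+5\big(\bar\varphi(t)-\varphi\big)\quad(x\in D_R),\qquad Q=-e(t)x\quad(x\notin D_R).$$

Then $q(t,a)=-a$ and $K_1=5$. Since $\sum_{s\le t}e(s)\le2t$, the sequence $k_v$ is bounded for every $\lambda,c$.

Start from $x(0)=2$. At each $n=4,8,\dots$ we get $x(n)=\varphi(n)=0$, and then

$$x(n+1)=\frac{5\bar\varphi(n+1)}{n+1}\ge\frac{5n}{2n+2}\ge2.$$

The estimate keeps this value until it is reset at time $2n$. So (i) holds with $D_1=\{0\}$, but $x(t)$ does not converge.

## 5. SUMMARY AND CONCLUDING REMARKS

Inequality (3.1) is used three times. For two frozen estimates it makes $f$ Lipschitz continuous. For a restarted system it reduces the averaging to independent variables. For the algorithm itself it gives the Gronwall estimate.

This removes the combinatorial moment expansion, the converse Lyapunov theorem, and the cluster point and upcrossing arguments of the original proof. In comparison with the Markov proofs, there is no Poisson equation to solve and no regularity of its solution to establish. In comparison with the compactness proofs, there are no limit paths, and boundedness of the estimates comes out of the same induction as convergence.

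The following ideas are borrowed.

- Freezing the estimate, and using a countable dense set of frozen values, are from Ljung (1975).
- Stability of slowly varying systems goes back to Desoer (1970).
- Approximation by functions of finitely many inputs is classical; see Billingsley (1968).
- Negligibility is the noise condition of Kushner and Clark (1978). For its proof by moments see Benaïm (1999, Section 4). For its relation to averages such as (2.2) see Wang, Chong and Kulkarni (1997).
- Following the ODE over successive windows to trap the estimates is as in Borkar (2008).

## APPENDICES

### Notational conventions

The letter $C$ denotes a constant that does not depend on the time indices and may change from line to line. Beyond elementary facts about ODEs and probability, we use two textbook inequalities.

*Gronwall's inequality.* If $\alpha,\beta_s\ge0$ and $d(t)\le\alpha+\sum_{n<s\le t}\beta_s\,d(s-1)$ for $n\le t\le m$, then $d(m)\le\alpha\exp\sum_{n<s\le m}\beta_s$.

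*A maximal inequality.* For independent centred random vectors $X_t$ and $p\ge1$,

$$E\max_{k\le m}\Big|\sum_{t\le k}X_t\Big|^{2p}\le C\Big(\sum_{t\le m}\big(E|X_t|^{2p}\big)^{1/p}\Big)^p,$$

where $C$ depends only on $p$ and the dimension. This combines the inequalities of Doob, Marcinkiewicz–Zygmund and Minkowski; see Chow and Teicher (1997).

## APPENDIX A. Proof of Lemma 1

Cover $D$ by finitely many balls with centres $a_i\in D_R$ and radii at most $\rho(a_i)$. Since $D_R$ is connected, we may add finitely many such balls to make the union connected. Sufficiently close points of $D$ lie in a common ball, and any two points of $D$ are joined by a chain of overlapping balls. Therefore (L) gives

$$\ell(r)\le C\sum_iK_1(a_i,\psi_i,v)\qquad\text{whenever }r+|\psi_i|<v\text{ for all }i.\tag{A.1}$$

In particular, $\ell$ is finite.

For each $a\in D$ choose $N_a$ with $|A(a)^{N_a}|<1/2$. Then choose $r_a>0$ such that every product of $N_a$ matrices $A(x)$, with arguments in $\mathcal B(a,2r_a)$, has norm at most $1/2$. Finitely many balls $\mathcal B(a,r_a)$ cover $D$. For these, put

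$$N=\max N_a,\qquad\delta=\min r_a/N,\qquad\theta=2^{-1/(2N)}.$$

Let $x_1,\dots,x_j\in D$ have consecutive distances at most $\delta$. If $j\ge N$ and $x_1\in\mathcal B(a,r_a)$, the first $N_a$ points lie in $\mathcal B(a,2r_a)$. Removing such groups until fewer than $N$ points remain, we obtain

$$|A(x_j)\cdots A(x_1)|\le C\theta^{2j}.$$

Suppose that $\psi(s)=A(x(s-1))\psi(s-1)+h(s)$ for $n<s\le t$ along such a sequence, with $|\psi(n)|\le\alpha u(n)$ and $|h(s)|\le\beta u(s)$. Since $\theta^{t-s}u(s)\le u(t)$,

$$|\psi(t)|\le C\alpha\theta^{2(t-n)}u(n)+C\beta\sum_{n<s\le t}\theta^{2(t-s)}u(s)\le Cu(t)\big(\alpha\theta^{t-n}+\beta\big).\tag{A.2}$$

Apply (A.2) to $\varphi$ from time $n_0$ and to $\bar\varphi(\cdot,a)$ from time $0$. This bounds both $|\varphi(s)|$ and $|\bar\varphi(s,a)|$ by $Cu(s)$ for $n_0\le s\le t$.

Their difference satisfies $\psi(s)=A(a)\psi(s-1)+h(s)$, where

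$$h(s)=\big[A(x(s-1))-A(a)\big]\varphi(s-1)+\big[B(x(s-1))-B(a)\big]e(s).$$

With $d=\max_{n\le s<t}|x(s)-a|$, we have $|h(s)|\le Cd\,u(s)$ for $n<s\le t$. Apply (A.2) along the constant sequence $a$ and use $u\ge1$:

$$|x(t-1)-a|+|\varphi(t)-\bar\varphi(t,a)|\le Cu(t)\big(\theta^{t-n}+d\big).$$

Take $b\ge1$ larger than the constants in this bound and in the bounds on $\varphi$ and $\bar\varphi$. The definition of $\ell$ now gives (3.1). ∎

## APPENDIX B. Proof of Lemma 2

We first bound $M$ by the quantities in the assumptions. Take $\lambda\in[\theta,1)$ larger than the spectral radii of the matrices $A(a_i)$, with $a_i$ as in (A.1). Put $w(t)=\sum_{s\le t}\lambda^{t-s}|e(s)|$. Then $u\le R+w$, and $|\bar\varphi(t,a_i)|\le C_0w(t)$ for some $C_0$. Choose $c>C_0+2b$, and note that $v=cw$.

If $w(t)\le R$, then $M(t)\le2bR\,\ell(2bR)$. Otherwise $bu(t)+|\bar\varphi(t,a_i)|<v(t)$, and (A.1) applies. In both cases,

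$$M(t)\le C+C\sum_i\kappa(t,a_i)\,v(t).\tag{B.1}$$

### The case of Assumptions III

Rewrite (2.2) as

$$\begin{aligned}
\gamma(t)\kappa(t,a)v(t)&=k_v(t)-k_v(t-1)+\gamma(t)k_v(t-1),\\
\gamma(t)[q(t,a)-f(a)]&=z(t)-z(t-1)+\gamma(t)[z(t-1)-f(a)].
\end{aligned}$$

The first right-hand side tends to zero, and its sum over a $T$-window is at most $(2+T)\sup|k_v|$. With (B.1), this gives (3.2) and (3.3). Summing the second identity gives (3.4).

### The case of Assumptions II

We may take $p\ge1$. Let $\xi(t)$ be independent and centred, with bounded moments of every order. Apply the maximal inequality to the longest $T$-window starting at $n\ge1$:

$$E\max_m\Big|\sum_{n<t\le m}\gamma(t)\xi(t)\Big|^{2p}\le C\Big(\sum_{\text{window}}\gamma(t)^2\Big)^p\le C\big(T\gamma(n)\big)^p.$$

This is summable in $n$. Hence *every such sequence $\xi$ is negligible w.p.1.*

By (B.1), $M(t)$ has bounded moments of every order. So $\sum E(\gamma(t)M(t))^p<\infty$, which proves (3.2).

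Next we use the fact that $u$ is a maximum. The function $g(r)=br\,\ell(br)$ is non-decreasing and satisfies $g(\theta r)\le\theta g(r)$. Put $W(t)=g(R+|e(t)|)$. Since $M=g(u)$,

$$W(t)\le M(t)\le\theta M(t-1)+W(t).$$

The $W(t)$ are independent, and by the left inequality they have bounded moments. Thus $W-EW$ is negligible w.p.1, and $EW$ is bounded. Since $\gamma$ is non-increasing, the right inequality gives, for $n\ge1$,

$$(1-\theta)\sum_{n<t\le m}\gamma(t)M(t)\le\gamma(n)M(n)+\sum_{n<t\le m}\gamma(t)W(t).$$

This proves (3.3).

For (3.4), fix an integer $J\ge1$. Let $q_J(t)$ be the value of $q(t,a)$ obtained by restarting the frozen system from zero at time $t-J$. For $t\le J$, put $q_J(t)=q(t,a)$. Lemma 1, with $x\equiv a$ and $n_0=n=t-J$, gives

$$|q_J(t)-q(t,a)|\le\theta^JM(t).$$

In particular, $q_J$ has bounded moments. It depends only on the last $J$ inputs, so its values along each residue class modulo $J$ are independent. Consequently $q_J-Eq_J$ is w.p.1 a sum of $J$ negligible sequences. Now write

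$$q-f=(q_J-Eq_J)+(Eq-f)+\big[(q-q_J)-E(q-q_J)\big].$$

The first two terms are negligible. The weighted sum of the last over any $T$-window has norm at most $\theta^J\big(S(T)+T\sup_tEM(t)\big)$. Letting $J\to\infty$ proves (3.4).

### Lipschitz continuity of $f$

For $a,a'\in D$, Lemma 1 with $x\equiv a'$, $\varphi(0)=0$ and $n_0=n=0$ gives

$$|q(t,a')-q(t,a)|\le M(t)\big(\theta^t+|a'-a|\big).$$

Under II, take expectations and let $t\to\infty$. Under III, multiply by $\gamma(t)$, sum over windows with $\frac12\le\tau_m-\tau_n\le1$, and let $n\to\infty$, using (3.3) and (3.4). In both cases $|f(a')-f(a)|\le C|a'-a|$. ∎

## APPENDIX C. Proof of Theorem 1

We choose a compact set around the relevant solutions of the ODE. We then show that the estimates follow a solution over one window, and repeat the argument from the point reached.

**Step 1: The choice of $D$.** Write $\Phi_\tau(a)$ for the solution of (1.2) starting at $a$. Take $r>0$ such that $H=\{x:\operatorname{dist}(x,D_C)\le r\}$ lies in $D_A$, and put $D_0=D_1\cup H$. Then

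$$\sup_{a\in D_0}\operatorname{dist}\big(\Phi_\tau(a),D_C\big)\to0\qquad(\tau\to\infty).\tag{C.1}$$

Indeed, stability gives an open set $U\supset D_C$ from which solutions stay as close to $D_C$ as we wish. The relatively open sets $\{a\in D_0:\Phi_\tau(a)\in U\}$, $\tau\ge0$, cover $D_0$, so finitely many of them do.

By (C.1), for some $T_0$ all solutions from $D_0$ stay in the compact set

$$H\cup\{\Phi_\tau(a):0\le\tau\le T_0,\ a\in D_0\}\subset D_R.$$

Let $D$ be its closed $\sigma$-neighbourhood, with $0<\sigma\le r$ so small that $D\subset D_R$. We use the lemmas with this $D$.

Let $D_d$ be a countable dense subset of $D$. Outside one null set, (i) holds and (3.2)–(3.4) hold for all $a\in D_d$ and all integers $R\ge1$. Fix such a realization and an integer $R>C(\omega)$.

Let $0<\varepsilon\le\min(\sigma/2,\delta/3)$. Choose $T\ge1$ such that the supremum in (C.1) is at most $\varepsilon$ for $\tau\ge T$.

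**Step 2: One window.** We claim that the following holds for all sufficiently large $n$.

> Suppose $[n_0,n]$ is admissible and $x(n)\in D_0$. Put $y(t)=\Phi_{\tau_t-\tau_n}(x(n))$. Then, whenever $0\le\tau_t-\tau_n\le3T$, the interval $[n_0,t]$ is admissible and $|x(t)-y(t)|\le\varepsilon$.

Let $0<\eta\le1$. The constants $C$ below depend on none of $\eta$, $n$, $n_0$. Choose a finite set $F\subset D_d$ such that each point of $D$ is within $\eta$ of $F$. Take $n$ so large that $\gamma(t)\le\eta$ for $t>n$.

Cut the window into blocks $(m_j,m_{j+1}]$, closing each block as soon as its $\tau$-length reaches $\eta$. There are at most $3T/\eta+1$ blocks, each of $\tau$-length at most $2\eta$. Choose $c_j\in F$ within $\eta$ of $y(m_j)$. Since $f$ is bounded on $D$, the solution stays within $C\eta$ of $c_j$ throughout block $j$.

The claim is trivial for $t=n$. Suppose it holds up to $t-1$, and put $d(s)=\max_{n\le i\le s}|x(i)-y(i)|$. For $s\le t$ in block $j$, Lemma 1 and the Lipschitz continuity of $f$ give

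$$\begin{aligned}
|x(s)-x(s-1)-\gamma(s)q(s,c_j)|&\le\gamma(s)M(s)\big(\theta^{s-m_j}+d(s-1)+C\eta\big),\\
|y(s)-y(s-1)-\gamma(s)f(c_j)|&\le C\eta\,\gamma(s).
\end{aligned}$$

Subtract, sum over $s$, and use (3.3). For $n\le t'\le t$ this yields

$$d(t')\le C\eta+\alpha_n+\sum_{n<s\le t'}\gamma(s)M(s)\,d(s-1),$$

where

$$\alpha_n=\Big(\frac{3T}{\eta}+1\Big)\Big(\frac{\sup_{s>n}\gamma(s)M(s)}{1-\theta}+\max_{a\in F}\,\sup_I\Big|\sum_{s\in I}\gamma(s)\big[q(s,a)-f(a)\big]\Big|\Big)$$

and $I$ ranges over the $3T$-windows starting at or after $n$. For fixed $\eta$, (3.2) and (3.4) show that $\alpha_n\to0$. By Gronwall's inequality,

$$d(t)\le(C\eta+\alpha_n)\exp S(3T).$$

The right-hand side does not depend on $t$. It is at most $\varepsilon$ if first $\eta$ is chosen small and then $n$ large. It follows that $x(t)\in D$ and, for large $n$,

$$|x(t)-x(t-1)|\le2\varepsilon+\gamma(t)\max_D|f|\le\delta.$$

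Thus $[n_0,t]$ is admissible, which completes the induction.

**Step 3: Repetition.** By (i), there is an arbitrarily large $n_0$ with $x(n_0)\in D_1$ and $|\varphi(n_0)|\le R$. Apply Step 2 with $n=n_0$. By the choice of $T$,

$$\operatorname{dist}(x(t),D_C)\le2\varepsilon\le r\qquad\text{when }T\le\tau_t-\tau_n\le3T.\tag{C.2}$$

At these times $x(t)\in D_0$ and $[n_0,t]$ is admissible. Since the gains are at most $1\le T$, one of these times has $\tau_t-\tau_n\le2T$. Take it as the new $n$ and repeat.

The successive intervals $[\tau_n+T,\tau_n+3T]$ cover $[\tau_{n_0}+T,\infty)$. Hence the bound in (C.2) holds for all large $t$. Since $\varepsilon$ was arbitrarily small, the theorem follows. ∎

## REFERENCES

Benaïm, M. (1999): Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, pp. 1–68.

Benveniste, A., Métivier, M., and Priouret, P. (1990): *Adaptive Algorithms and Stochastic Approximations*. Springer.

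Billingsley, P. (1968): *Convergence of Probability Measures*. Wiley.

Borkar, V.S. (2008): *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

Chow, Y.S., and Teicher, H. (1997): *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed. Springer.

Desoer, C.A. (1970): Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters* 6, pp. 339–340.

Karmakar, P., and Bhatnagar, S. (2016): Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured. arXiv:1601.02217.

Kushner, H.J., and Clark, D.S. (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Kushner, H.J., and Yin, G.G. (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Liu, S.D., Chen, S., and Zhang, S. (2025): The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research* 26; arXiv:2401.07844.

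Ljung, L. (1975): *Theorems for the Asymptotic Analysis of Recursive Stochastic Algorithms*. Report 7522 (TFRT-3096), Department of Automatic Control, Lund Institute of Technology.

Ljung, L. (1977): Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control* AC-22, pp. 551–575.

Métivier, M., and Priouret, P. (1984): Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Transactions on Information Theory* IT-30, pp. 140–151.

Wang, I.-J., Chong, E.K.P., and Kulkarni, S.R. (1997): Weighted averaging and stochastic approximation. *Mathematics of Control, Signals, and Systems* 10, pp. 41–60.
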